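# RECORD-EDIT ROBUSTNESS WITH A MARGIN: TIGHT BOUNDS FOR HIERARCHICAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit report lists the labels of all worlds within a damage budget of a record. Finding the cheapest edit that produces a given report is NP-hard, and the known distance-profile algorithm is exponential in program width. We ask how much of this cost remains when an edit need only compete with edits that clear the budget by a margin $\varepsilon r$, where $r$ counts fields. We answer for hierarchical programs: formulas of size $N$ built from unions and products along one fixed tree of fields.

For $\varepsilon\ge1/\mathrm{polylog}\,N$, deterministic time $\exp(N^{O(1/\log\log N)})$ suffices, both to find such an edit and to compile an ordered classifier that estimates the label distances. The exponent is optimal up to a constant factor. For classifiers reading fields in the tree's order, this holds unconditionally at a constant margin. For running time, it holds at an inverse-polylogarithmic margin under the Exponential Time Hypothesis (ETH). At that margin, ETH thus makes the query neither NP-hard nor solvable in quasi-polynomial time. Both lower bounds also hold for deterministic ordered branching programs; our upper bound does not cover all such programs.

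The key is a compression theorem for nested maxima and averages. It also shows that sum-check's $O(\log K\log\log K)$ prover bits are optimal for verifying one of $K$ encoded bits, among fixed-schedule protocols that use polylogarithmically many public coins and read one short table entry indexed by those coins.

## 1 INTRODUCTION

A damaged record supports every world that explains it within a budget. Anonymous (2026) studies the smallest edits that change the labels of these worlds. That work proves hardness on explicit tables and gives an exact algorithm for a supplied ordered program. The algorithm stores a *distance profile*, with one distance for each program state, so its cost is exponential in width.

The hard instances there are decided by single units of damage. An auditor may care only about edits that would succeed if the budget were slightly misjudged. Rounding each profile coordinate exploits this tolerance but leaves exponentially many profiles. The underlying question is how much *robust* information one record can carry about the parts of a program.

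We determine this quantity for programs that follow a hierarchical schema. Any profile can be described to within the margin by $N^{O(1/\log\log N)}$ bits, and some programs require $N^{\Omega(1/\log\log N)}$. A margin therefore removes every polynomial power of $N$ from the exponent, but it does not make the query easy.

Our insight is to read a distance as the value of an interactive proof. A union lets a prover choose a case, and a product lets a verifier inspect a random part of the record. Sum-check then gives lower bounds. For the upper bound, we describe the values of one layer of the proof from those of the next. This usually multiplies the description length by a large factor. A cheaper description can be attempted, and the entropy of the prover's choices limits how many description lengths can obstruct it. Repeated attempts get past the obstructions.

## 2 RELATED WORK

**Record edits and explanations.** Contrastive queries on a single ordered decision diagram are tractable (Ordyniak et al., 2024). Record reports add an aggregation over nearby worlds. For a joint program of width $w$, Anonymous (2026, Theorem 4) handles this with $\nu^w$ profiles, where $\nu$ depends on the budgets. Our programs are the tree-shaped case of structured decomposable circuits (Pipatsrisawat & Darwiche, 2008).

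**Remote points.** Excluding a label means finding a string far from a set. For explicit lists, Lanctot et al. (2003) give an approximation scheme and Abboud et al. (2023) study exact complexity. Recent work treats covering radii of sofic shifts (Meyerovitch & Young, 2026) and LDPC codes (Battaglioni & Marinelli, 2026). Sabato & Tishby (2012) bound covering numbers after one pooling operation. Here the difficulty is the accumulated loss over many alternations.

**Proofs about encoded data.** Our lower bounds use sum-check (Lund et al., 1992) on multilinear encodings, as in streaming verification (Cormode et al., 2011). For online Merlin–Arthur protocols verifying an indexed bit, Chakrabarti et al. (2015) prove polynomial lower bounds for each constant number of rounds. Corollary 2 allows any number of rounds.

**Proof techniques.** We borrow conditioning on replicas from correlation rounding (Raghavendra & Tan, 2012), rejection sampling from protocol compression (Barak et al., 2010), and a performance-difference identity from policy improvement (Kakade & Langford, 2002). The new steps bound the obstruction across all description lengths at once and turn this bound into a recursive saving.

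## 3 RECORD MODEL AND MARGIN QUERIES

We use the model of Anonymous (2026). Disjoint nonempty sets $\mathcal H_0,\mathcal H_1\subseteq\{0,1\}^r$ contain the worlds of each label. For a record $o\in\{\mathtt M,0,1\}^r$, where $\mathtt M$ means missing, put

$$d_\ell(o)=\min_{u\in\mathcal H_\ell}|\{j:o_j\ne u_j\}|,\qquad G_b(o)=\{\ell:d_\ell(o)\le b\}.$$

An *allowed* record differs from a center $o_0$ in at most $a$ fields, all in an editable set $E$. Its cost is the number of changed fields. For $T\subseteq\{0,1\}$, the radius $\rho_T$ is the least cost of an allowed record with $G_b(o)=T$. The *margin radius* $\rho_T^\varepsilon$ is the least cost of an allowed record with

$$G_{b-\varepsilon r}(o)=G_{b+\varepsilon r}(o)=T.$$

Empty minima are $\infty$.

**Hierarchical programs.** A *schema* is an ordered rooted tree whose leaves are the fields, with at least two children at each internal node. A *form* at a schema node is one of the following:

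- a literal $0$ or $1$, if the node is a leaf;
- a product of forms, one at each child;
- a union of two or more forms at the same node.

A form denotes a set of assignments to the fields below its node. A *hierarchical program* gives root forms for $\mathcal H_0$ and $\mathcal H_1$ on one schema. Its size $N\ge r$ counts literal occurrences, without sharing. Explicit tables and nested case distinctions over sub-records are examples. Depth is unrestricted. We write $\log$ for the binary logarithm.

## 4 PROFILE COMPRESSION AND COMPUTATIONAL BOUNDARIES

### 4.1 A margin gives subexponential computation

**Theorem 1 (Margin algorithm).** *Fix $C>0$. Given a hierarchical program of size $N$ and $\varepsilon\ge(\log N)^{-C}$, each task below takes deterministic time $\exp(N^{O(1/\log\log N)})$.*

1. *Given $o_0,E,a,b,T$, return an allowed record with report $T$ and cost at most $\rho_T^\varepsilon$. The algorithm may report failure only if $\rho_T^\varepsilon=\infty$.*
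2. *Construct a deterministic branching program that reads a record in schema order and outputs $d_0,d_1$ with error at most $\varepsilon r$.*

The returned record meets the original budgets exactly. The algorithm keeps representative partial records at each schema node. Its cost is controlled by the next theorem.

### 4.2 The compression theorem

A form's largest possible fraction of agreements with a record is a maximum at a union and a weighted average at a product. We isolate this structure.

A *ranked system with parameters $(h,L)$* has a finite input set $X$ with $|X|\le2^{2^L}$. It has a rooted schema tree of depth less than $L$, with at most $2^L$ leaves and a probability distribution on the children of each internal node. It also has a forest of at most $2^L$ forms, of height at most $L$. Each form $F$ sits at a schema node and has a value $V(F,x)\in[0,1]$:

- a *terminal* sits at a leaf and has an arbitrary given value;
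- a *choice* is the maximum of two forms at its own node;
- an *average* is the expectation of one form at each child.

Ranks lie in $\{0,\dots,h\}$, and exactly the terminals have rank zero. We require:

**(R1)** No child of a form has larger rank, and at most one has equal rank.

**(R2)** Fix a downward schema path. From a form of rank at most $n+\tau$, at most $L2^{\tau+2}$ choice sequences lead to a first form of rank at most $n$.

For a function $g(F,x)$, its *label* at a schema node $s$ is the vector $(g(F,x))_{F\text{ at }s}$. Its *cost* is the maximum over $s$ of the logarithm of the number of labels as $x$ varies. A *$\delta$-minorant* of $g$ is a nonnegative function between $g-\delta$ and $g$.

**Theorem 2 (Profile compression).** *Fix $C>0$. In a ranked system with $L\le h^C$, suppose the terminal values have cost at most $B$, where $B\ge1$. Then $V$ has an $h^{-C}$-minorant of cost at most $B\,2^{O(h/\log h)}$.*

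**Why the rate is $1/\log h$.** Suppose a known description grows by a factor $2^v$ per rank. We attempt to cross a layer of ranks with much smaller growth, and use the known description when the attempt fails. Summed over all description lengths, the logarithmic obstruction in a layer is $O(1+1/v)$. After $2^{O(1+1/v)}$ layers, up to logarithmic factors, the retries save a constant fraction of $v$. There are only $h$ ranks, so the saving can be repeated until $v=O(1/\log h)$. Appendix A gives the proof.

### 4.3 Matching lower bounds

Both bounds below hold for hierarchical programs that are also given as deterministic ordered joint programs of width $O(N)$. They therefore apply to the representation of Anonymous (2026).

**Theorem 3 (Classifier size).** *For infinitely many $N$, there is a hierarchical program of size $N$ such that every deterministic branching program reading records in schema order and estimating $d_1$ within $r/20$ has width $\exp(N^{\Omega(1/\log\log N)})$.*

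We use ETH in the form that 3-SAT on $K$ variables has no $2^{o(K)}$-time algorithm (Impagliazzo & Paturi, 2001).

**Theorem 4 (Running time).** *Assume ETH. There are constants $C_0,c_0>0$ such that, for $\varepsilon=(\log N)^{-C_0}$, no algorithm distinguishes $\rho^\varepsilon_{\{1\}}<\infty$ from $\rho_{\{1\}}=\infty$ on hierarchical programs in time $\exp(N^{c_0/\log\log N})$.*

**Corollary 1 (Intermediate complexity).** *Under ETH, this promise problem has no quasi-polynomial algorithm and is not NP-hard under polynomial-time reductions.*

Indeed, a polynomial reduction followed by Theorem 1 would solve 3-SAT in time $\exp(K^{o(1)})$.

### 4.4 Sum-check is optimal

Encode $z\in\{0,1\}^K$ by an arbitrary table, indexed by a verifier's sequence of $\mathrm{polylog}\,K$ coins. The verifier holds $j\in[K]$ and interacts with a prover on a fixed schedule, sending only these coins. It then reads the entry indexed by them and decides whether to accept.

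**Corollary 2 (Prover communication).** *Suppose entries have at most $\sqrt K$ bits, and the best acceptance probability is at least $2/3$ when $z_j=1$ and at most $1/3$ otherwise. Then the prover sends $\Omega(\log K\log\log K)$ bits. Sum-check attains this order.*

## 5 CONCLUSION

For hierarchical programs, margin computation and approximate compilation have the same exponent, $N^{\Theta(1/\log\log N)}$, in the regimes stated above. Two boundaries remain open. The upper bound uses a common schema and a size measure without sharing, so it does not cover arbitrary ordered programs. The time lower bound uses an inverse-polylogarithmic margin, whereas the classifier lower bound holds at a constant margin.

## A PROOF OF PROFILE COMPRESSION

Symbols introduced in an appendix are local to it. Assume $h$ is large, and increase $L$ so that $L\ge h^4$. All value functions take values in $[0,1]$.

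Let $\mathcal F_n$ be the forms of rank at most $n$. For $g$ on $\mathcal F_n\times X$, let $\mathrm{ext}\,g$ extend it to higher forms by the maximum and average rules. Extension is monotone and 1-Lipschitz in the supremum norm. Extending in two stages gives the same result.

A *descent* is a random downward schema path, drawn using the child distributions. The value $\mathrm{ext}\,g(F,x)$ is the best expected payoff of a strategy that follows a descent, makes each choice before seeing later nodes, and receives $g$ upon entering $\mathcal F_n$.

### A.1 Sampling and an initial rate

**Lemma 1.** *For each $x$, let $R_x$ be a random string of $m\ge1$ bits. Given $2^{O(L)}$ functions $z_\alpha$ with values in $[0,1]$, the vector $(\mathbb Ez_\alpha(R_x))_\alpha$ has a $\delta$-minorant described by $O(mL/\delta^2)$ bits.*

*Proof.* By Hoeffding's inequality and a union bound, some $O(L/\delta^2)$ samples estimate every expectation within $\delta/2$. Record them, subtract $\delta/2$ from the estimates, and truncate at zero. □

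Let $\mathrm{Rate}(v,A,\delta)$ denote the following assertion. For all $n,m\ge0$ and every $g$ on $\mathcal F_n$ of cost at most $B\ge1$, the restriction of $\mathrm{ext}\,g$ to $\mathcal F_{n+m}$ has a $\delta$-minorant of cost at most $B2^{vm+A}$.

**Lemma 2.** *$\mathrm{Rate}(v_0,0,\delta_0)$ holds with $\delta_0=2^{-\log^2h}$ and $v_0=O(\log^2h)$.*

*Proof.* By (R1), a form of rank $n+1$ and its descendants of that rank form a path. A strategy is determined by the choice at which it leaves this path, so there are at most $L+2$ strategies. The payoff of each is a function of the descent and the labels of $g$ along it. These data take $O(LB)$ bits.

Apply Lemma 1 at each schema node with error $\delta_0/h$, and maximize over strategies. One rank multiplies the cost by $2^{O(\log^2h)}$. Repeat for at most $h$ ranks. □

### A.2 An attempt across one layer

Assume $\mathrm{Rate}(v,A,\delta)$, where $0<v\le v_0$ and $\delta_0\le\delta\le\sqrt{\delta_0}$. Put

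$$w=\lceil A+8\log(L/\delta)\rceil,\qquad \tau=\lceil100w/v\rceil,\qquad Q=2^{v\tau}.$$

Let $(x,F,\xi,\zeta)$ have any joint law with $F\in\mathcal F_{n+\tau}$. The auxiliary variables $\xi$ and $\zeta$ take at most $2^L$ and $L$ values, respectively. Fix a *reference strategy*, which selects a child for each choice form and input. Run it from $F$ along a fresh descent, and let $F'$ be the first form reached in $\mathcal F_n$. Let $B_j=Q^jB_0$ for $0\le j\le J$, with $B_0\ge Q$.

**Lemma 3 (One layer).** *Using additional randomness, one can define variables $\varphi_0,\dots,\varphi_J\in(0,1]$ with the following properties.*

*(i) For some $c=O(1+1/v)$ with $c\ge1$,*

$$\mathbb E\Big[\sum_j\log_+\frac1{4\varphi_j}\,\Big|\,\zeta\Big]\le c.$$

*(ii) Let $G^0,G^1$ be any functions on $\mathcal F_n\times X$ with costs at most $B_j/Q$ and $B_j$. There is $U\le\mathrm{ext}\max(G^0,G^1)$ on $\mathcal F_{n+\tau}$, of cost at most $2^{3w}B_j$, such that every weight $\omega=\omega(F,\xi,\zeta)\in[0,1]$ satisfies*

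$$\mathbb E[\omega U(F,x)]\ge\mathbb E\big[\omega\,(G^0+\varphi_j(G^1-G^0)_+)(F',x)\big]-6L\delta.\tag{1}$$

The variables $\varphi_j$ do not depend on $G^0,G^1$. This will let us define them from the top layer downward, while defining descriptions from the bottom upward.

*Proof.* Condition throughout on $\zeta$ and on the schema node $s$ of $F$.

**Replicas.** Write the descent as $c_1=s,c_2,\dots,c_L$, repeating its leaf if necessary. At step $i$, a run makes its consecutive choices at $c_i$, until it reaches an average or $\mathcal F_n$. Its message $m_i$ lists these choices. From an average outside $\mathcal F_n$, it passes to the child form at $c_{i+1}$. After entering $\mathcal F_n$, it keeps its form and sends empty messages. Put $S=(F,\xi)$ and $\Pi_i=(S,m_1,\dots,m_i)$.

Given $x$, draw $k$ independent copies of $S$ from its conditional law. Run the reference strategy from each along the same descent. Let $Y_i$ contain $k$, the nodes $c_{\le i}$, and the $k$ replica histories through step $i$. For fixed $k$, define

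$$D(k)=\sum_{i=1}^L I(\Pi_{i-1};Y_i\mid Y_{i-1}).$$

We claim that

$$\sum_{k\ge1}\frac{D(k)}k\le\log(L2^{\tau+2}).\tag{2}$$

Fix $i$. For $l\ge k$, let $e(k,l)$ be the entropy of the step-$i$ messages of $k$ runs, conditional on $c_{\le i}$ and the previous histories of $l$ runs including those $k$. All runs are exchangeable, and the new node $c_i$ reveals nothing about previous histories. The $i$th term of $D(k)$ is therefore $e(k,k)-e(k,k+1)$.

Han's inequality says that the average entropy of $k$ among $k+1$ variables is at least $k/(k+1)$ times their joint entropy (Han, 1978). Thus

$$\frac{e(k,k)-e(k,k+1)}k\le\frac{e(k,k)}k-\frac{e(k+1,k+1)}{k+1}.$$

Summing over $k$ gives at most $e(1,1)$. Future nodes are independent of the history given the current node. Hence the sum of $e(1,1)$ over $i$ is the entropy of one run's messages given $S$ and the descent. Condition (R2) proves (2).

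**Likelihood ratios.** For each $j$, choose $k$ from the integers in $[2^wB_j,2^{2w}B_j)$, with probability proportional to $1/k$. These ranges are disjoint, and

$$\Pr[k]\le\frac2{wk}\le\frac1{2^wB_j}.\tag{3}$$

Writing $P$ for the law of the reference run and its replicas, define

$$\lambda_i=\frac{P(Y_i\mid Y_{i-1},S)}{P(Y_i\mid Y_{i-1},\Pi_{i-1})},\qquad \Lambda_i=\prod_{l\le i}\lambda_l,\qquad f_i=\frac{\Lambda_i}{\max(2,\Lambda_1,\dots,\Lambda_i)}.$$

Then $f_0=1/2$ and $f_i=\min(1,f_{i-1}\lambda_i)$. Set $\varphi_j=f_L$.

For fixed $k$, the process $\Lambda_i$ is a positive supermartingale starting at one. Since $S$ is part of $\Pi_{i-1}$,

$$\mathbb E\log(1/\Lambda_L)=\sum_iI(\Pi_{i-1};Y_i\mid Y_{i-1},S)\le D(k).$$

Put $\psi(z)=z-1-\ln z\ge0$. Because $-\ln\Lambda_i$ is a submartingale, every stopping time $\sigma\le L$ satisfies $\mathbb E\psi(\Lambda_\sigma)\le D(k)\ln2$. With $\Lambda^*=\max_i\Lambda_i$, we have

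$$\ln_+\frac1{4f_L}\le\ln_+\frac1{2\Lambda_L}+\ln_+\frac{\Lambda^*}2.$$

The first term is at most $2\psi(\Lambda_L)$. For the second, stop when $\Lambda_i$ first exceeds two, or at $L$. If the stopped value is $z>2$, the maximal inequality for nonnegative supermartingales bounds the conditional expectation of that term by $1+\ln(z/2)\le4\psi(z)$. Otherwise the term is zero.

Consequently $\mathbb E\log_+(1/(4f_L))\le6D(k)$. Equations (2) and (3) give (i), since $\log(L2^{\tau+2})/w=O(1+1/v)$.

**The attempt.** Fix $j,G^0,G^1$, and put $W=\mathrm{ext}\,G^0$. The rate assumption gives a $\delta$-minorant $\widehat W$ on $\mathcal F_{n+\tau}$ of cost at most $2^AB_j$.

The following randomized strategy starts from $S$ on input $x$ and generates the replicas as above.

1. It stops immediately with probability $1/2$.
2. At step $i$, it observes $Y_i$. It stops if its history and $Y_i$ have $P$-probability zero. Otherwise it continues with probability $f_i/(f_{i-1}\lambda_i)$.
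3. If it continues, it samples its message from $P(m_i\mid\Pi_{i-1},Y_i)$.

On stopping, it receives $\widehat W$ at its current form. If still active after step $L$, it receives $\max(G^0,G^1)$ at its final form. It never sees future nodes, so its expected payoff is at most $\mathrm{ext}\max(G^0,G^1)(F,x)$ for every starting form and input.

Let $Z_i$ contain the labels of $\widehat W,G^0,G^1$ at $c_1,\dots,c_i$. Start the attempt from the given law of $(x,S)$. Its messages and stopping decisions depend on $x$ only through $S$ and the replicas. Induction on $i$ shows that its mass while active after step $i$ is

$$f_i\,P(\Pi_i,Y_i)\,P(Z_i\mid S,Y_i).\tag{4}$$

The reference law weighted by $f_i$ is the same expression with $P(Z_i\mid\Pi_i,Y_i)$ as its last factor.

These two measures are close. By exchangeability and the chain rule, the sum over $k$ of $I(\Pi_i;Z_i\mid Y_i)$ is at most the entropy of $Z_i$ given the descent. This entropy is at most $3L2^AB_j$. Averaging with (3) gives

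$$I(\Pi_i;Z_i\mid S,Y_i)\le I(\Pi_i;Z_i\mid Y_i)\le3L2^{A-w}\le\delta^2.$$

Since $f_i\le1$, Pinsker's inequality shows that the two measures differ by at most $\delta$ on every $[0,1]$-valued function of $(\Pi_i,Y_i,Z_i)$.

**The payoff.** Let $\Delta_i\in[0,1]$ be the decrease in $W$ caused by a run's choices at step $i$. Averages preserve $W$ in expectation. The reference run therefore satisfies

$$\mathbb E[\omega W(F,x)]=\mathbb E[\omega G^0(F',x)]+\sum_i\mathbb E[\omega\Delta_i].\tag{5}$$

Apply the same telescoping identity to the attempt. Replacing $W$ by $\widehat W$ on stopping loses at most $\delta$. Each $\Delta_i$ is determined within $\delta$ by $(\Pi_i,Y_i,Z_i)$, and the final bonus $(G^1-G^0)_+$ is determined exactly at step $L$. The comparison following (4) shows that the attempt's expected weighted payoff is at least

$$\mathbb E[\omega W(F,x)]-\sum_i\mathbb E[\omega f_i\Delta_i]+\mathbb E[\omega f_L(G^1-G^0)_+(F',x)]-(3L+2)\delta.$$

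All expectations here use the reference law. Substitute (5) and use $(1-f_i)\Delta_i\ge0$. This gives (1) for the attempt, with error $(3L+2)\delta$.

**The description.** Given $S$, the attempt's payoff averaged over its own decisions is a function of $(Y_L,Z_L)$. These data take $O(L2^{2w}B_j)$ bits. Their law given $x,s,\zeta$ does not involve $S$. Lemma 1 thus describes a $\delta$-minorant of its expected payoff for all $S$ simultaneously. Use zero when $(x,s,\zeta)$ has probability zero.

Let $U(F,x)$ be the maximum of these minorants over $\xi$ and $\zeta$. Its cost is $O(L^3\delta^{-2}2^{2w}B_j)\le2^{3w}B_j$. It satisfies the required upper bound, and the total error is at most $6L\delta$. □

### A.3 Retries improve the rate

**Lemma 4 (Speed-up).** *Keep the assumptions of Section A.2. Put $T_0=\lceil2^{C_1c}\log(1/\delta)\rceil$ for a sufficiently large absolute constant $C_1$. If $T_0\le h$, then $\mathrm{Rate}(0.99v,A',L^2\delta)$ holds with*

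$$A'\le2^{O(1+1/v)}(A+1)\log^4h.$$

*Proof.* Fix $g$ on $\mathcal F_n$ of cost at most $B$, and an increment $m\le h$. Put

$$W=\mathrm{ext}\,g,\qquad T=\max(T_0,\lceil m/\tau\rceil)\le h,\qquad J=\lfloor0.96T\rfloor.$$

We first approximate $W$ on average under an arbitrary law of $(F_T,x)$ on $\mathcal F_{n+m}\times X$. Take a reference strategy optimal for $W$. For $t=T,\dots,1$, a fresh descent leads from $F_t$ to the first form $F_{t-1}\in\mathcal F_{n+(t-1)\tau}$. In particular, $\mathbb Eg(F_0,x)=\mathbb EW(F_T,x)$.

**Success probabilities.** Put $B_{t,j}=B2^{3wt}Q^{j+1}$. Process layers in the order $t=T,\dots,1$, applying Lemma 3 with $B_j=B_{t-1,j}$ to obtain $\varphi_{t,j}$. Call layer $t$ *good* if $\sum_j\log_+(1/(4\varphi_{t,j}))\le4c$.

In a good layer, set $p_{t,j}=2^{-3-e_{t,j}}$, where $e_{t,j}$ is the least nonnegative integer giving $p_{t,j}\le\varphi_{t,j}$. Then $\sum_je_{t,j}\le4c$. In a bad layer, set every $p_{t,j}=0$.

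In each application, $\xi$ records all previously defined $p$-values and $\zeta$ counts previous bad layers. Both respect the required size limits. Given $\zeta$, a layer is bad with probability at most $1/4$. Hence $\mathbb E2^{\#\mathrm{bad}}\le(5/4)^T$, and at least half the layers are good except with probability $e^{-\Omega(T)}$.

**A walk with limited failures.** Given the $p$-values, run an auxiliary walk with initial allowance $J$. At layer $t$ with allowance $j$, it succeeds with probability $p_{t,j}$. A failure reduces the allowance by one. We claim that the allowance becomes negative with probability at most $\delta$.

Fix $p$-values with at least $T/2$ good layers. Independently *open* each good layer with probability $1/8$, and close all others. A closed layer forces a failure. In an open layer, the walk *slips*, meaning fails, with probability $1-2^{-e_{t,j}}$. For negative $j$, put $e_{t,j}=0$. At least $T/20$ layers are open except with probability $e^{-\Omega(T)}$.

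Now fix the open layers. Define the walk's *track* as its allowance plus the number of closed layers already passed. Only a slip changes the track, and it decreases the track by one. Each pair $(t,j)$ belongs to one track, and the exponents $e_{t,j}$ sum to at most $4cT$.

Among the first $\lfloor T/100\rfloor$ tracks, at least half thus have exponent sum at most $1600c$. Whenever the walk enters such a track, it stays to the end with probability at least $2^{-1600c}$. The probability of $\lfloor T/100\rfloor$ slips is consequently at most $\exp(-\Omega(T2^{-1600c}))$.

Outside these exceptional events, the number of failures is at most $T-T/20+T/100=0.96T$. The choice of $T_0$ proves the claim.

**Descriptions.** Set $U_{0,j}=g$ for $j\ge0$ and $U_{t,-1}=0$. For increasing $t$, obtain $U_{t,j}$ from Lemma 3(ii) with

$$G^0=U_{t-1,j-1},\qquad G^1=U_{t-1,j}.$$

Inductively, $U_{t,j}\le W$ and its cost is at most $B_{t,j}$.

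Let $\omega_{t,j}$ be the conditional probability that the walk reaches layer $t$ with allowance $j$, given the $p$-values of the layers already passed. This is a function of that layer's $\xi$. Define

$$\Phi_t=\sum_{j=0}^J\mathbb E[\omega_{t,j}U_{t,j}(F_t,x)].$$

For $0\le p\le\varphi$, we have $G^0+\varphi(G^1-G^0)_+\ge(1-p)G^0+pG^1$. Summing (1) over $j$ therefore gives $\Phi_t\ge\Phi_{t-1}-6L(J+1)\delta$. The walk bound gives $\Phi_0\ge\mathbb Eg(F_0,x)-\delta$. Since $L\ge h^4$,

$$\mathbb E[(W-U_{T,J})(F_T,x)]\le L^2\delta/2.\tag{6}$$

Because $3w\le0.03v\tau$, the cost of $U_{T,J}$ is at most

$$B':=B\,2^{0.99vm}Q^{T_0+2}.$$

**From average to uniform error.** Say that a function $U\le W$ *covers* $(F,x)$ if $U(F,x)\ge W(F,x)-L^2\delta$. By (6), every distribution on pairs has at least half its mass covered by some $U$ of cost at most $B'$. There are finitely many coverage patterns. The minimax theorem gives a distribution on these functions covering each pair with probability at least $1/2$.

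For fixed $x$, a tuple of $L+1$ independent draws covers all forms with probability at least $1/2$. Since $|X|\le2^{2^L}$, some list of $2^L+1$ tuples contains a successful tuple for every $x$. Use the pointwise maximum of the first successful tuple. Its label is described by the tuple's index and $L+1$ labels, so its cost is $O(LB')$.

Finally, $\log Q\le100w+v=O(A+\log^2h)$. This gives the stated $A'$. □

*Proof of Theorem 2.* Start from Lemma 2. Apply Lemma 4 until $v\le C_2/\log h$, for a large constant $C_2$. This takes $R=O(\log\log h)$ iterations.

The reciprocals of the rates used sum to $O((\log h)/C_2)$. Throughout the iteration, $T_0\le h$ and

$$A\le(\log h)^{O(\log\log h)}h^{O(1/C_2)}\le\sqrt h.$$

The error is at most $L^{2R}\delta_0\le\sqrt{\delta_0}\le h^{-C}$. Thus every application is valid. Use the final rate with $n=0$ and $m=h$. □

## B THE ALGORITHM AND THE COMMUNICATION BOUND

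### B.1 Reducing height

Allow a wildcard literal, which has distance zero from every symbol. We may assume $\varepsilon\le1$.

**Lemma 5.** *In polynomial time, a hierarchical program can be replaced by one with wildcards, binary unions, a binary schema in the same field order, size at most $2N^2$, and height $O(\varepsilon^{-1}\log^3N)$. Its distances satisfy $\widetilde d_\ell\le d_\ell\le\widetilde d_\ell+\varepsilon r/2$.*

*Proof.* Put $\beta=\varepsilon/(2\log N)$, and let $n_s$ count the fields below $s$. Classify nodes by $\lfloor\log_{1+\beta}n_s\rfloor$. At most one child shares its parent's class, so the connected parts of each class are paths. Contract these paths, preserving field order. The resulting depth is $O(\beta^{-1}\log N)$.

Consider one path $s_1,\dots,s_k$ of internal nodes. Its *side fields*, below $s_1$ but not below $s_k$, number at most $\beta n_{s_k}$. Expand a form at $s_1$ as a union over its choice sequences along the path. Each alternative is a product of side forms and forms at the children of $s_k$.

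Call the alternative that always selects a largest union branch the *main* alternative, breaking ties consistently. In every other alternative, replace the side forms by wildcards. Transform the retained forms recursively.

Each retained form is used once. Distinct alternatives end at distinct original products, of which there are at most $N$. The new size is therefore at most $N+Nr$.

Wildcards can only lower distances. Conversely, fix a choice of alternatives in the new program. Charge each wildcarded group of side fields evenly to the fields below the corresponding $s_k$, at most $\beta$ per field. Each charge follows a non-main union branch, which at least halves the original form size. A field is thus charged at most $\log N$ times. Completing the wildcarded forms adds at most $\beta r\log N=\varepsilon r/2$ to the distance.

Finally, split unions and schema nodes into balanced binary trees. □

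### B.2 Representative records

*Proof of Theorem 1.* Apply Lemma 5. Let $X=\{\mathtt M,0,1\}^r$, and give each form at $s$ the value $1-\text{distance}/n_s$. Choose a child of a schema node with probability proportional to its number of fields. Define rank as $\lfloor\log(\text{size})\rfloor$. Then $h=O(\log N)$, and we may take $L=\mathrm{polylog}\,N$.

Condition (R1) follows because the children's sizes add. For (R2), consider a form of rank at most $n+\tau$. Its forms of rank greater than $n$ form a tree with at most $2^\tau$ leaves, hence at most $(L+1)2^\tau$ vertices. Given the descent, a choice sequence is determined by its last such form and one bit.

Terminal labels depend on one ternary symbol, so they have cost at most two. Put $\eta=\varepsilon/(2L)$. Theorem 2 gives an $\eta$-minorant with at most

$$\mathcal N=\exp(N^{O(1/\log\log N)})$$

labels at each node. Two partial records with the same minorant label have value profiles within $\eta$ in supremum norm. Any family with pairwise profile distances greater than $\eta$ therefore has at most $\mathcal N$ members. The algorithm never needs to construct the minorant.

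At a leaf, keep every permitted symbol. At an internal node, form all concatenations of kept records from its two children, and compute their profiles. Scan them in increasing edit cost. Keep a record only if its profile is more than $\eta$ from every previously kept profile. This takes time polynomial in $\mathcal N$ and $N$.

A parent's profile is a 1-Lipschitz function of its children's profiles. By induction, every allowed record $o$ has a root representative $o'$ of no greater cost, with profile error at most $L\eta=\varepsilon/2$. Lemma 5 gives $|d_\ell(o)-d_\ell(o')|\le\varepsilon r$.

If $o$ attains $T$ with margin $\varepsilon$, then $G_b(o')=T$. Evaluate the original program on all root representatives, and return the cheapest allowed one with report $T$. This proves part 1.

For part 2, permit all symbols. Store the map from each pair of child representatives to a parent representative. While reading a record, retain the representatives of the completed left siblings along the current schema path. There are at most $L$ of them, giving width $\mathcal N^{O(L)}$. Output the root representative's distances $\widetilde d_\ell$. □

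### B.3 Prover communication

*Proof of Corollary 2.* Suppose the prover sends $m$ bits, padding so that $m\ge\log K$. Insert possibly empty verifier moves so that prover bits and verifier moves alternate.

The schema is the tree of verifier messages, and $X=\{0,1\}^K$. A form is an index $j$ together with a partial transcript. Prover moves are choices, and verifier moves are averages. With height as rank, this is a ranked system with $h=\Theta(m)$ and $L=m^{O(1)}$. Its terminal cost is at most $\sqrt K$.

The root label of a $1/4$-minorant determines every bit of $z$. Theorem 2 therefore gives $K\le\sqrt K\,2^{O(m/\log m)}$, proving the lower bound. The protocol in Section C.1, with $q=\Theta(\log K)$, attains it. □

## C LOWER BOUNDS

### C.1 Sum-check and selector fields

Let $K=2^m$ be large, and let $\mathbb F$ be a field of size $q=2^t\ge3m$. For $z\in\{0,1\}^K$, let $f_z:\mathbb F^m\to\mathbb F$ be its multilinear extension. Arrange $\mathbb F^m$ as a $q$-ary tree.

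Fix $j\in\{0,1\}^m$. A *claim* $\beta$ at node $(\lambda_1,\dots,\lambda_i)$ asserts

$$f_z(\lambda_1,\dots,\lambda_i,j_{i+1},\dots,j_m)=\beta.$$

The prover chooses an affine function $g$ with $g(j_{i+1})=\beta$. The verifier picks a uniform child $\lambda$, where the claim becomes $g(\lambda)$. At a leaf, it accepts if the claim equals the table entry.

On the table $f_z$, a true claim can always be accepted. A false claim becomes true at no more than one child, so it is accepted with probability at most $m/q$. There are $q$ choices per round. Prover choices translate into unions and verifier choices into products.

**Selectors.** In both constructions below, each form at an internal schema node is a union of products, possibly with one alternative. Put selector fields before that node's children, and let each alternative write its index in them. Add one label field at the root.

Reading from left to right now identifies each alternative before it is used. This gives a deterministic ordered joint program whose width is linear in the new size. Record every selector as $\mathtt M$, and protect it from edits. All distances then increase by the same known constant.

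### C.2 Classifier size

*Proof of Theorem 3.* Take $3m\le q<6m$. Encode each table entry by its length-$q$ Hadamard word, so distinct entries differ in $q/2$ positions. The encoded table has $n=q^{m+1}$ fields. Append $n$ fields encoding $j$ by a repeated Hadamard word.

Let $\mathcal H_1$ be the union over $j$ of the sum-check form for the root claim $1$, followed by the word for $j$. Let $\mathcal H_0$ be one word. Add selectors. Their number $S$ is at most $n$, so $r\le3n$. The size is $N=2^{O(m\log m)}$.

Consider the record encoding $f_z$ and $j$. If $z_j=1$, then $d_1=S$. If $z_j=0$, branch $j$ adds at least $(1-m/q)n/2\ge n/3$, and every other branch adds at least $n/2$. The gap is at least $r/9>2r/20$.

Distinct strings $z$ must therefore lead to distinct classifier states after the table. The width is at least $2^K$, and $K\ge N^{\Omega(1/\log\log N)}$. □

### C.3 Testing arbitrary tables

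An edited table need not be multilinear. We need tests that either decode it or expose an inconsistency. The first step equalizes the rewards of true and partly supported claims.

Refine the tree to a binary tree of depth $mt$, and put $\alpha=1/(100m)$.

**Lemma 6 (Capped verification).** *There is $\Lambda=m^{O(1)}$, independent of $t$, and a game for each claim with payoffs in $[0,1]$ and $2^{O(mt)}$ choice sequences per leaf, such that:*

1. *its value is at most both $1/\Lambda$ and the claim's sum-check value;*
2. *its value is at least $0.9/\Lambda$ if the sum-check value is at least $\alpha$.*

*Proof.* Put $\sigma=1/\lceil\sqrt{mt/\ln m}\rceil$, $E_0=4\ln(1/\alpha)+2\ln m$, and $\Lambda=\lceil e^{20(E_0+1)}\rceil$.

Run sum-check with a weight $\rho$, initially one. At each binary node, the prover also chooses a tilt $y\in\sigma\mathbb Z\cap[-1,1]$. The two children multiply the weight by $1+y$ and $1-y$. Squared tilts may sum to at most $20E_0$ along a path. The payoff is $\min(\rho,\Lambda)/\Lambda$ if sum-check accepts, and zero otherwise.

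Every strategy has $\mathbb E\rho=1$, proving part 1. The integers $y/\sigma$ have squared sum $O(mt)$, so there are $2^{O(mt)}$ tilt sequences.

For part 2, fix a sum-check strategy accepting a set of density at least $\alpha$. At a node where that set has density $p>0$, write the child densities as $p(1\pm u)$, with $u\ge0$. Tilt toward the denser child by $u$ rounded up to a multiple of $\sigma$. For now, ignore the limit on squared tilts.

The weights define a probability law $\mu$ on leaves, supported on the accepted set. Under $\mu$, the expected increase in $\ln p$ at that node is at least

$$\tfrac{1+u}2\ln(1+u)+\tfrac{1-u}2\ln(1-u)\ge u^2/2.$$

Thus $\mathbb E_\mu\sum u^2\le2\ln(1/\alpha)$. Since $y^2\le2u^2+2\sigma^2$, we get $\mathbb E_\mu\sum y^2\le E_0$.

Also $\mathbb E_\mu\ln\rho\le\mathbb E_\mu\sum y^2$ and $\mathbb E_\mu(1/\rho)\le1$. Hence $\mathbb E_\mu\ln_+\rho\le E_0+1$. By Markov's inequality, both $\sum y^2\le20E_0$ and $\rho\le\Lambda$ hold with $\mu$-probability at least $0.9$.

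Use zero tilts from the first point at which the limit would be exceeded. The leaves satisfying both bounds still contribute at least $0.9/\Lambda$. □

Let $q$ be the least power of two at least $2m\Lambda$. Then $t=O(\log m)$. Put $\theta=2.5/(q\Lambda)$ and $\gamma=\theta/(200m)$.

**Lemma 7.** *From a 3-CNF on $K$ variables, one can construct in time $2^{O(m\log m)}$ a game on this binary tree, with value $V(x)$ on tables $x$, such that:*

- *a satisfying assignment $z$ gives $V(f_z)\le\theta$;*
- *if the formula is unsatisfiable, every table has $V(x)\ge\theta+\gamma$.*

*Proof.* The prover first selects one of two kinds of test.

In a *clause test*, it names a clause and three field values making its literals false. Zero means false and any nonzero value means true. It runs the three sum-checks with common challenges, receiving $2\theta$ if all accept and zero otherwise.

In a *level test*, it names a variable $j$ and a depth $i<m$ of the $q$-ary tree. At a random node of that depth, it may take the constant payoff $\theta$. Alternatively, it names three distinct children and three claims that lie on no affine function. It plays the game of Lemma 6 in those children and receives zero in the others.

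Suppose $z$ satisfies the formula. Every clause test contains a false claim, so its value is at most $2\theta m/q\le\theta$. True child claims lie on one affine function. Every named triple therefore contains a false claim and has value at most $(2/\Lambda+m/q)/q\le\theta$.

Now take any table $x$. For each variable, decode claims and strategies from the leaves upward. A leaf decodes to its entry. Call a child *heavy* if its decoded strategy is accepted with probability at least $\alpha$.

If the heavy children's claims lie on an affine function, use that function to define the parent's claim and strategy. Continue with the decoded strategies in all agreeing children. Otherwise call the parent *inconsistent* and choose any affine function.

The parent's acceptance probability is at least the average over its children, minus $\alpha$, minus one if it is inconsistent. If some variable's root strategy is accepted with probability below $0.9$, then some level has an inconsistent fraction of at least $0.09/m$.

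Each inconsistent node has three noncollinear heavy claims. By Lemma 6, they give value at least $2.7/(q\Lambda)=1.08\theta$. Taking $\theta$ at all other nodes gives total value at least $\theta+\gamma$.

Otherwise, every decoded root claim is accepted with probability at least $0.9$. If the formula is unsatisfiable, the decoded assignment falsifies a clause. Its three strategies accept together with probability at least $0.7$, giving value at least $1.4\theta\ge\theta+\gamma$. □

### C.4 From the game to record edits

*Proof of Theorem 4.* Put $u=q^m$ and $R=\lceil20/\gamma\rceil$. Encode a table entry by repeating each of its $t$ bits $R$ times and appending $R$ zeros. Call a concatenation of $u$ such blocks *valid*. Let $\mathcal H_1$ consist of the valid words.

Translate the game of Lemma 7 into a form for $\mathcal H_0$. A terminal has some payoff function $\pi:\mathbb F\to[0,1]$. Represent it by the union, over $\beta\in\mathbb F$, of the repeated bits of $\beta$ followed by a length-$R$ word with $\lfloor R(1-\pi(\beta))\rfloor$ ones.

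For a valid block encoding $\beta$, its distance is exactly this number of ones, because every other alternative costs at least $R$. A valid record encoding $x$ therefore satisfies

$$|d_0-Ru(1-V(x))|\le u.$$

Put $b=\lfloor Ru(1-\theta)\rfloor-3u$. Append $b-u$ protected fields recorded as zero. Worlds of label zero have zeros there, and worlds of label one have ones. Thus $d_1$ equals $b-u$ plus the distance to a valid word. Let all block fields be editable, take any valid center, and set $a=r$.

If the formula is satisfiable, a valid record has $d_1=b-u$ and $d_0\ge b+2u$. It attains $\{1\}$ with margin $u/r$.

If the formula is unsatisfiable, every valid record has $d_0\le b-u$. Any allowed record with $d_1\le b$ is within $u$ changes of a valid one, so it has $d_0\le b$. No allowed record has report $\{1\}$.

Add protected selectors and increase $b$ by their number. Each of the $O(u)$ internal schema nodes needs $O(m\log m)$ selectors. Hence

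$$r\le u\,m^{O(1)},\qquad 2^m\le N\le2^{O(m\log m)}.$$

For a sufficiently large constant $C_0$, the margin $u/r$ is at least $(\log N)^{-C_0}$. For a sufficiently small $c_0$, we have $N^{c_0/\log\log N}\le\sqrt K$. An algorithm with the running time in the theorem would solve 3-SAT in time $2^{O(\sqrt K)}$, contradicting ETH. □
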